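# A Sign Comparison Proof of Expected Improvement in Single-Answer Database Querying

Claude

*Autonomous unpublished manuscript*

## Abstract

A query interface can learn what ambiguous queries mean by reinforcing the answers that satisfy its user. Termehchy and Touri model this process as a signaling game. They prove that, if the user's strategy is fixed and each query receives one answer, the expected payoff is a submartingale and converges almost surely. We give a shorter proof under the same assumptions. The payoff of a query is a weighted average, and a reinforcement adds one term to it. The theorem then follows from the sign of the resulting change. The proof uses no auxiliary lemma, no formula for the expected strategy, and no convexity inequality.

## 1 Introduction

A database query often fits several entities, of which the user wants only one. For example, a user who searches a film database for *Dune* may have any of several films in mind. The query interface can keep a weight for each candidate, return a film with probability proportional to its weight, and increase that weight whenever the user accepts the answer.

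An individual update of this kind can do harm. If the user happens to want a film that she rarely seeks, and the interface returns it, then weight shifts toward an answer that is usually wrong. Termehchy and Touri [12, Theorem 5.3 and Corollary 5.4] prove that the updates nevertheless do no harm on average. For a fixed user strategy and one answer per query, the probability of a successful interaction is a submartingale, and so it converges almost surely.

In this paper, we derive their result from a simple comparison. Fix a query, and imagine that every answer, once returned, were reinforced at the current average success rate. The interface would then be copying a random sample from its own weights, and its expected gain would be zero. The actual rule reinforces above-average answers more often than this and below-average answers less often. Reinforcing the former raises the payoff and reinforcing the latter lowers it, so both differences increase the expected gain. In Section 5, this argument takes two displayed lines.

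## 2 Related Work

Researchers have usually proved results of this type by evaluating the expected gain and recognizing a non-negative quadratic expression. Termehchy and Touri first compute the expected change of each entry of the database strategy, using a split into three events [12, Lemma 5.2]. They substitute these changes into the payoff, rearrange the result into first and second moments, and apply Jensen's inequality. Hu, Skyrms, and Tarrès let both players learn under a uniform prior, and write the expected gain as a sum of squares plus a non-negative cross term [7, Theorem 2.1]. Expected improvement is also studied, under the name *absolute expediency*, for learning automata [10] and in economics [2]. Its connection with variance goes back to Fisher [5]. We instead bound the expected gain term by term, without evaluating it. McCamish et al. extend the database game to graded rewards [9], which we do not consider.

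The ideas behind our argument are classical. Each row of the database strategy is an urn reinforced only upon success, as in the designs of Durham, Flournoy, and Li [3]. Our comparison rule has zero expected gain because the proportions in a Pólya urn form a martingale [4]. The same cancellation underlies unbiased learning rules [2] and reinforcement baselines [13]. Comparing a monotone factor with its value at the mean is a standard way to prove inequalities of Chebyshev's type [6]. Researchers have also compared two-armed bandits and two-color urns with neutral versions by coupling entire trajectories [8, 1]. Our comparison concerns a single step, allows any number of answers, and needs no coupling. Our contribution is the proof obtained by applying these ideas directly to the payoff.

## 3 Framework

### 3.1 Basic Definitions

We use the model of [12]. There are $m$ entities and $n$ queries, indexed by $[m]=\{1,\dots,m\}$ and $[n]$. The entity that the user wants is her *intent*, and it has an arbitrary prior distribution $\pi$ on $[m]$. A matrix is *stochastic* if each of its rows is a probability vector.

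An integrable process $\{X(t)\}$ adapted to a filtration $\{\mathcal F_t\}$ is a *submartingale* if $E(X(t+1)\mid\mathcal F_t)\ge X(t)$ for every $t$. The only outside result we need is the martingale convergence theorem, in the form that a uniformly bounded submartingale converges almost surely [4]. As in [12], it serves only to deduce convergence.

### 3.2 A Signaling Game Model

The user's strategy is an $m\times n$ stochastic matrix $P$, where $P_{ij}$ is the probability that she expresses intent $i$ by query $j$. The database's strategy is an $n\times m$ stochastic matrix $Q$, where $Q_{ji}$ is the probability that it answers query $j$ with entity $i$. The common payoff is the probability that the answer matches the intent:

$$u(P,Q)=\sum_{i=1}^m\sum_{j=1}^n \pi_iP_{ij}Q_{ji}\in[0,1]. \tag{1}$$

## 4 An Adaptation Mechanism

The database follows the Roth–Erev rule [11]. As in the theorem of Termehchy and Touri, $P$ is fixed and one entity is returned per query [12, Section 4 and Assumption 5.1].

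a. Start with a given non-negative $n\times m$ reward matrix $R(1)$ whose row sums are positive.

b. At each iteration $t=1,2,\dots$:

   i. The database sets $N_j(t)=\sum_i R_{ji}(t)$ and $Q_{ji}(t)=R_{ji}(t)/N_j(t)$.

   ii. The user draws an intent $i$ from $\pi$ and a query $j$ from row $i$ of $P$. The database draws an answer from row $j$ of $Q(t)$. Each draw uses fresh randomness.

   iii. If the answer is $i$, the pair $(j,i)$ is *reinforced*: $R(t+1)$ is obtained by adding $1$ to entry $(j,i)$ of $R(t)$. Otherwise, $R(t+1)=R(t)$.

Step a includes the initial condition of [12], where $R(1)$ is a stochastic matrix with positive entries.

## 5 Analysis of the Learning Rule

Let $u(t)=u(P,Q(t))$, and let $\mathcal F_t$ be generated by the interactions before iteration $t$. We omit the argument $t$ from quantities at time $t$.

**Theorem 5.1** (Termehchy and Touri). *For every prior $\pi$ and every fixed user strategy $P$, the payoff $\{u(t)\}$ under the single-answer rule of Section 4 is a submartingale.*

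*Proof:* Put $a_{ji}=\pi_iP_{ij}$. Then $u=\sum_j u^j$, where $u^j=\sum_i Q_{ji}a_{ji}$ is the average of the numbers $a_{ji}$ with weights $R_{ji}$ and total weight $N_j$.

At most one pair is reinforced at iteration $t$. Given $\mathcal F_t$, the pair $(j,i)$ is reinforced with probability $Q_{ji}a_{ji}$. This adds one copy of $a_{ji}$ to the $j$th average, and so changes $u$ by

$$d_{ji}=\frac{N_ju^j+a_{ji}}{N_j+1}-u^j=\frac{a_{ji}-u^j}{N_j+1}. \tag{2}$$

Since $d_{ji}$ has the sign of $a_{ji}-u^j$, we have $a_{ji}d_{ji}\ge u^jd_{ji}$. Hence

$$E(u(t+1)\mid\mathcal F_t)-u=\sum_{j,i}Q_{ji}\,a_{ji}\,d_{ji}\ \ge\ \sum_j u^j\sum_iQ_{ji}\,d_{ji}=0, \tag{3}$$

where each inner sum vanishes because deviations from an average have average zero. □

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, $\{u(t)\}$ converges almost surely.*

*Proof:* It is a submartingale with values in $[0,1]$. □

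This completes the proof of the result of [12]. By the tower property, the theorem also holds for the smaller filtration generated by $\{Q(t)\}$, which is the one used there. We add three comments on its scope.

- **The exact gain can be recovered.** The slack in the termwise comparison is $(a_{ji}-u^j)d_{ji}$. The left side of (3) therefore equals $\sum_{j,i}Q_{ji}(a_{ji}-u^j)^2/(N_j+1)$, which agrees with equation (5) of [12].

- **Only the order of the reinforcement rates matters.** Suppose that imperfect feedback makes $(j,i)$ the reinforced pair with probability $Q_{ji}f_j(a_{ji})$, where each $f_j:[0,1]\to[0,1]$ is non-decreasing. The variance formula above need no longer hold. However, $f_j(a_{ji})d_{ji}\ge f_j(u^j)d_{ji}$, so the same proof applies.

- **The single-answer assumption cannot simply be dropped.** An extension to longer lists is mentioned without proof in [12]. For the payoff (1), it fails if lists consist of distinct entities and every member of a successful list is reinforced. Take $n=1$, $m=2$, $\pi=(2/3,1/3)$, and $R(1)=(3/4,1/4)$. The only list of two entities always succeeds. Thus $Q(2)=(7/12,5/12)$, and the payoff falls with certainty from $21/36$ to $19/36$.

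The same comparison also handles a user who learns. Give her a non-negative $m\times n$ reward matrix $W$ with positive row sums $M_i$, and let $P_{ij}=W_{ij}/M_i$. Fix $c\ge0$, and let her add $c$ to $W_{ij}$ whenever the database reinforces $(j,i)$.

**Proposition 5.3.** *If the user adapts in this way and the database follows the single-answer rule, then for every prior $\pi$ the payoff $\{u(P(t),Q(t))\}$ is a submartingale and converges almost surely.*

*Proof:* Reinforcing $(j,i)$ changes only row $i$ of $P$ and row $j$ of $Q$. Write $\Delta P$ and $\Delta Q$ for these changes. Since (1) is bilinear, the payoff changes by

$$d_{ji}+d'_{ij}+\pi_i\,\Delta P_{ij}\,\Delta Q_{ji},$$

where $d'_{ij}$ is the gain from the user's update alone. The first term has non-negative conditional expectation by (3). The last term is non-negative, because neither reinforced probability decreases. For the middle term, put $v^i=\sum_jP_{ij}Q_{ji}$. As in (2), we have $d'_{ij}=\pi_ic\,(Q_{ji}-v^i)/(M_i+c)$, and so $Q_{ji}d'_{ij}\ge v^id'_{ij}$. The conditional expectation of this term is therefore

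$$\sum_{i,j}\pi_iP_{ij}Q_{ji}\,d'_{ij}\ \ge\ \sum_i\pi_iv^i\sum_jP_{ij}\,d'_{ij}=0.$$

Convergence follows because the payoff lies in $[0,1]$. □

For uniform $\pi$, $c=1$, and $W(1)=R(1)^{\mathsf T}$, this recovers Theorem 2.1 of Hu, Skyrms, and Tarrès [7], whose proof also separates out the non-negative cross term.

## 6 Conclusion & Future Work

We proved the theorem of Termehchy and Touri, for a fixed user strategy and one answer per query, from the update formula for an average and one comparison of signs. Applying the comparison to each player also covers a user who reinforces successful queries by any fixed amount. For lists of answers, our example shows that reinforcing the whole list can lower the payoff (1). A natural next step is to find list payoffs and update rules that admit a similar comparison.
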